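# Phantom Blocks under Collisions: The High-SNR Worst Case for Bounded Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han et al. showed that a bounded-distance decoder with disjoint decision balls rarely outputs an unsent codeword when an additive white Gaussian noise (AWGN) slot is idle or has one user. We determine how much of this protection the same geometry guarantees when $L\ge2$ synchronous, equal-gain users of one codebook collide. Already for two users, no guarantee in terms of the blocklength alone survives. What survives is a small power of the codebook size $K$. Fix $L$ and the single-user block error rate. Over equal-energy codebooks with disjoint decision balls and signal-to-noise ratio (SNR) at most $S$, the probability of decoding an unsent codeword has worst-case exponent

$$
(1+o(1))\,\frac{\kappa_L}{\ln S},\qquad \kappa_L\triangleq\ln\frac{L^L}{(L+1)^{L-1}},
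$$

in $K$, as $S\to\infty$. The upper bound on this probability is uniform in the dimension and the rate, and pulse-amplitude codebooks attain it to leading order. For constant-envelope codebooks and odd $L$, we determine the high-SNR exponent within a factor of two.

## I. Introduction

Slotted access protocols assume that a slot delivers either a transmitted packet or nothing. A decoder that delivers a packet nobody sent breaks this assumption silently. We call such an output a *phantom block*.

Han et al. [1] bound two kinds of phantom at finite blocklength: the false alarm, when nobody transmits, and the block confusion, when one user does. Their bounds need only the size, energy, and minimum distance of the codebook, so they cover every code with those parameters. They obtain a block z-channel, which they present as the basic link of grant-free access.

In grant-free access, however, a slot can hold several users, and their sum may lie near another codeword. Can the guarantee of [1] be improved to cover every number of users?

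This paper gives the limit of such an improvement for synchronous, equal-gain users sharing a codebook with disjoint decision balls. For fixed $L\ge2$ and block error rate, and with $o(1)$ referring to $S\to\infty$, we prove the following.

1. Every such codebook with $K$ words and SNR at most $S$ lets an $L$-fold collision pass with probability at most $e\,K^{-(\kappa_L-o(1))/\ln S}$.
2. Arbitrarily large equal-energy codebooks produce phantoms with probability at least $K^{-(\kappa_L+o(1))/\ln S}$. For odd $L$, phase-shift keying (PSK) codebooks of suitable order do so with $2\kappa_L$ in place of $\kappa_L$.
3. For the $(32,16)$ code evaluated in [1], three phase-aligned users produce a phantom with probability above $1.6\times10^{-4}$ at every admissible SNR, when the block error rate is $0.05$. The confusion probability reported in [1] at 8 dB is $9.8\times10^{-17}$.

Sec. II discusses earlier work and Sec. III sets up the model. Sec. IV gives the matching bounds, Sec. V treats constant-envelope signaling, Sec. VI evaluates explicit codes, and Sec. VII concludes. The longer proofs are in the appendices.

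## II. Related Work

The trade-off between erasures and undetected errors goes back to Forney [2]. The decoder considered here was analyzed in [1], [3], [4], always with at most one transmitter. Collision detection has been studied through random coding, for example by Wang and Luo [5]. The common-codebook Gaussian model is that of Polyanskiy [6] and of Yavas, Kostina, and Effros [7]. These coding theorems show that good codebooks exist. We ask what holds for every codebook that [1] admits.

The combinatorial counterpart is to count solutions of a linear equation within a set. Kane and Tao [8] found the sharp exponent for additive quadruples in subsets of $\{0,1\}^d$. For $\{0,\dots,q-1\}^d$, Shao [9] obtained a lower bound from sampled Gaussians and conjectured that it is sharp for large $q$. Shao and Sun [10] proved the conjecture and treated higher energies, and Long [11] studied lattice balls as examples. Shao's constant $3\sqrt3/4$ equals $e^{\kappa_3/2}$ and comes from Beckner's inequalities [12]. Thus neither the constant nor the use of sampled Gaussians is new here.

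The new part is a converse for arbitrary separated sets in a Euclidean ball of any dimension, with equations that need hold only approximately. The cube problem reduces to one dimension through its product structure, which a spherical codebook lacks. Rounding a codebook in $\mathbb R^N$ to a grid perturbs the equation in every coordinate. This costs a factor $e^{O(N)}$, the same order as the entire effect to be measured.

Our proof uses the relation between mutual information and minimum mean-square error (MMSE) [13]. Comparing an optimal estimator with a linear combination of observations follows Verdú and Guo [14], and is related to heat-flow proofs of Young's inequality [15]. Averaging entropy over scales is familiar from Hochman [16]. Lemma 1 uses Blichfeldt's device of enlarged balls [17].

## III. Error-Bounded Decoding under Collisions

Let $\mathcal X\subset\mathbb R^N$ have $K\ge2$ codewords, and let $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$. Fix $\varepsilon\in(0,1)$. As in [1], the radius $R$ is defined by $P(\|\mathbf w\|>R)=\varepsilon$. The decoder outputs a codeword within distance $R$ of the received vector, and erases if there is none.

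A codebook is *admissible* if its minimum distance is at least $2R$; this is the no-list condition of [1]. It is *spherical* if all codewords have equal energy. It has *SNR at most $S$* if $\|\mathbf x\|^2\le SN\sigma^2$ for every codeword.

In an $L$-fold collision the receiver sees

$$
\mathbf y=\mathbf x_1+\dots+\mathbf x_L+\mathbf w,
$$

where the $\mathbf x_i$ are uniform on $\mathcal X$ and all terms are independent. We distinguish two events:

1. **Acceptance** ($P_{\rm acc}$): the decoder does not erase.
2. **Phantom** ($P_{\rm ph}$): the decoder outputs a codeword different from every $\mathbf x_i$.

Clearly $P_{\rm ph}\le P_{\rm acc}$. For $L=0$ and $L=1$, $P_{\rm ph}$ is the false alarm probability $P_{\rm fa}$ and the confusion probability $P_{\rm con}$ of [1], respectively.

From now on $L\ge2$ and $m\triangleq L+1$. Entropies are in nats. The positive constants $c,C$ depend only on $(L,\varepsilon)$ and may change between occurrences. A constant $C_\theta$ may also depend on $\theta$.

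We use two elementary facts:

$$
cN\le R^2/\sigma^2\le N+\sqrt{2N/\varepsilon},\tag{1}
$$

$$
P(\|\mathbf w+\mathbf v\|\le R)\ge(1-\varepsilon)\,e^{-\|\mathbf v\|^2/(2\sigma^2)}.\tag{2}
$$

The upper bound in (1) is Chebyshev's inequality. The lower bound holds because $R^2/(N\sigma^2)$ is positive and tends to one. For (2), average the Gaussian densities shifted by $\pm\mathbf v$ and use $\cosh\ge1$.

**Remark 1 (Blocklength gives no protection).** Take the repetition code over 6-PSK. By (1), it is admissible at every blocklength once its SNR exceeds a constant. With probability $1/3$, two users choose phases $120^\circ$ apart, and their sum is then the codeword between them. Hence $P_{\rm ph}\ge(1-\varepsilon)/3$ for $L=2$ at every blocklength.

A general guarantee must therefore involve the codebook size. Define

$$
\alpha_L(S)\triangleq\liminf_{K\to\infty}\ \inf_{\mathcal X}\frac{\ln(1/P_{\rm ph})}{\ln K},\tag{3}
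$$

where the infimum is over admissible spherical codebooks of size $K$ and SNR at most $S$, in any dimension.

## IV. Phantom Probability Bounds

### A. Upper Bound on the Acceptance Probability

We first show that an accepted codeword is unlikely to be far from the noiseless sum.

**Lemma 1.** *For every admissible codebook, $\mathbf p\in\mathbb R^N$, and $t\ge1$, the probability that $\mathbf p+\mathbf w$ is decoded to a codeword $\hat{\mathbf x}$ with*

$$
\|\hat{\mathbf x}-\mathbf p\|^2>C\sigma^2\big(\sqrt{Nt}+t\big)
$$

*is at most $e^{-t}$.*

*Proof.* See Appendix A. ∎

For a random vector $X$, write $I_X(s)\triangleq I(X;\sqrt s\,X+G)$, where $G$ is an independent standard Gaussian vector. The next lemma is the main tool. It says that if $m$ vectors nearly sum to zero and any $L$ of them are nearly independent, then their entropy must be spread over a long range of scales.

**Lemma 2.** *Let $X_0,\dots,X_L$ be random vectors in $\mathbb R^N$ with finitely many values, such that*

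$$
\sum_{i\ne j}H(X_i)-H\big((X_i)_{i\ne j}\big)\le t\quad\text{for every }j.\tag{4}
$$

*Put $Z=\sum_iX_i$, $\bar H=\frac1m\sum_iH(X_i)$, and $f=\frac1m\sum_iI_{X_i}$. For $0<a\le b$ and $0<\eta\le1/4$,*

$$
\kappa_L\bar H\le t\ln\frac b{a\eta}+C\ln\frac1\eta\,\Big[\eta\bar H+f(2a)+\big(\bar H-f(b/m)\big)+\Psi\Big],\tag{5}
$$

*where $\Psi\triangleq\int_0^{b/\eta}I_Z(s)\,ds/s$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *There is $S_0=S_0(L,\varepsilon)$ such that, for $S\ge S_0$ and $\Lambda=\ln S$, every admissible codebook with SNR at most $S$ satisfies*

$$
P_{\rm acc}\le e\,K^{-(\kappa_L-C\Lambda^{-1/5}\ln\Lambda)/\Lambda}.\tag{6}
$$

*The bound also holds if each user's signal undergoes its own orthogonal transformation, chosen independently of the messages and the noise.*

*Proof.* See Appendix C. ∎

Theorem 1 requires neither equal energies nor any relation between $N$ and $K$.

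### B. Lower Bound on the Worst-Case Phantom Probability

The matching examples are separated sets of integer points on a sphere.

**Lemma 3.** *For every $\theta\in(0,1)$ there are $\delta\in(0,1/2]$ and $B>0$ with the following property. For every sufficiently large $\tau$ and infinitely many even $d$, there is a set $A=-A\subset(\mathbb Z\cap[-B\tau,B\tau])^d$ such that:*

1. *All points of $A$ have the same norm, and distinct points are at distance at least $\sqrt{\delta d}$.*
2. *$|A|\ge\tau^d$.*
3. *At least $|A|^Le^{-(\kappa_L/2+\theta)d}$ tuples $(\mathbf a_0,\dots,\mathbf a_L)\in A^m$ have sum zero and satisfy $\mathbf a_i\ne\pm\mathbf a_j$ for $i\ne j$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *For every $\theta\in(0,1)$ and every sufficiently large $S$, there are admissible spherical pulse-amplitude codebooks with SNR at most $S$, in infinitely many even dimensions $N$, such that*

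$$
\frac{\ln K}{N}\ge\frac12\ln S-C_\theta,\qquad P_{\rm ph}\ge(1-\varepsilon)\,e^{-(\kappa_L/2+\theta)N}.\tag{7}
$$

*Proof.* Take $N=d$ and $\mathcal X=(2R/\sqrt{\delta d})A$. This codebook is admissible and spherical. By (1), its SNR is at most $C_\theta\tau^2$, so we choose $\tau=\sqrt{S/C_\theta}$. Item 2 of Lemma 3 gives the rate.

Each tuple in item 3 gives a different list of $L$ transmitted codewords whose sum is exactly an unsent codeword, namely the image of $-\mathbf a_0$. That codeword is output with probability $1-\varepsilon$. ∎

**Remark 2 (Other decoders).** These collisions have exactly the output law of a single transmission. Hence the phantom bound in (7) holds for every decoder whose maximal single-user error probability is at most $\varepsilon$. It also persists when the codebook is amplified, although amplification drives $P_{\rm con}$ and $P_{\rm fa}$ of the bounded decoder to zero.

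### C. The Worst-Case Exponent

**Corollary 1.** *For fixed $L\ge2$ and $\varepsilon\in(0,1)$,*

$$
\lim_{S\to\infty}\alpha_L(S)\ln S=\kappa_L.
$$

*Proof.* Theorem 1 gives $\alpha_L(S)\ln S\ge\kappa_L-o(1)$. Theorem 2 gives $\alpha_L(S)\le(\kappa_L+2\theta)/(\ln S-2C_\theta)$. Let $S\to\infty$ and then $\theta\to0$. ∎

The limit is $\ln(4/3)$ for two users and $\ln(27/16)$ for three.

**Remark 3 (Random carrier phases).** Corollary 1 remains true for complex signals when each user has an independent uniform carrier phase. Theorem 1 already covers this case. In Theorem 2, pair the real coordinates. With probability $(\pi^2NS)^{-L/2}$, all phases lie within $(NS)^{-1/2}$ of zero, and the sum then moves by at most $L\sigma$. By (2), the bound (7) loses only a factor polynomial in $N$.

We also obtain a Euclidean counterpart of the cube theorem of [10].

**Corollary 2.** *Let $A$ be a finite subset of a ball of radius $\rho$ about the origin, in any dimension, with pairwise distances at least one. For any fixed signs, the equation $\pm\mathbf a_1\pm\dots\pm\mathbf a_L=\mathbf a_0$ has at most*

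$$
2e\,|A|^{L-(\kappa_L-o(1))/(2\ln\rho)}
$$

*solutions in $A$, where $o(1)\to0$ as $\rho\to\infty$, uniformly in $A$ and the dimension. The constant $\kappa_L$ cannot be increased.*

*Proof.* Take $\varepsilon=1/2$ and choose $\sigma$ so that $R=1/2$. By (1), $A$ is admissible with SNR at most $C\rho^2$. Each solution contributes $|A|^{-L}/2$ or more to $P_{\rm acc}$. Apply Theorem 1 with the signs as the orthogonal transformations. Lemma 3, rescaled so that $\rho=B\tau/\sqrt\delta$, gives sharpness. ∎

## V. Constant-Envelope Constellations

The false alarm analysis of [1] applies to all spherical codebooks, but its main examples use PSK. For an odd number of users, PSK does not change the order of the worst-case exponent.

**Theorem 3.** *Let $L\ge3$ be odd and $\theta\in(0,1)$. For every sufficiently large $S$ there is a PSK order $M$ such that, for infinitely many $n$, some admissible $M$-PSK codebook of length $n=N/2$ and SNR at most $S$ satisfies*

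$$
\frac{\ln K}n\ge\frac14\ln S-C_\theta,\qquad P_{\rm ph}\ge(1-\varepsilon)\,2^{-L}e^{-(\kappa_L/2+2\theta)n}.
$$

*Proof.* See Appendix E. ∎

Let $\alpha_L^{\rm ce}(S)$ be the exponent (3) restricted to constant-envelope codebooks. For odd $L$, Theorems 1 and 3 give

$$
\kappa_L-o(1)\le\alpha_L^{\rm ce}(S)\ln S\le2\kappa_L+o(1).\tag{8}
$$

## VI. Evaluation for Explicit Codebooks

Phantoms also occur in standard codes.

**Proposition 1.** *Let a binary linear code of length $n$ contain the all-one word, and let its BPSK image be admissible. For three phase-aligned users,*

$$
P_{\rm ph}\ge(1-\varepsilon)\big[(3/4)^n-3/K\big].
$$

*Proof.* Let $\mathbf c_1,\mathbf c_2,\mathbf c_3$ be the transmitted binary words. The words $\mathbf a=\mathbf c_1+\mathbf c_2+\mathbf 1$ and $\mathbf b=\mathbf c_1+\mathbf c_3+\mathbf 1$ are independent and uniform on the code. If their supports are disjoint, no position carries three equal symbols. The three signals then sum to the image of the codeword $\mathbf c_1+\mathbf c_2+\mathbf c_3+\mathbf 1$.

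Given $\mathbf a$, disjointness imposes $\operatorname{wt}(\mathbf a)$ homogeneous linear conditions on $\mathbf b$. Its probability is therefore at least

$$
\mathbb E\,2^{-\operatorname{wt}(\mathbf a)}=\mathbb E\prod_{k=1}^n\frac{3+(-1)^{a_k}}4\ge(3/4)^n,
$$

because every character has mean zero or one on a linear code. The sum is a transmitted signal only if two of the three signals are antipodal, which has probability at most $3/K$. ∎

The Polar-RM$(32,16)$ code of [1] is the self-dual Reed–Muller code, with 620 words of weight 8 and 13888 of weight 12 [18]. Self-duality makes one of the linear conditions redundant. So for each such $\mathbf a$, at least $2^{17-\operatorname{wt}(\mathbf a)}$ words $\mathbf b$ are disjoint from it. Only $\mathbf b=\mathbf 0$ and $\mathbf b=\mathbf a+\mathbf 1$ produce antipodal signals. Hence

$$
P_{\rm ph}\ge(1-\varepsilon)\,2^{-32}\,(620\cdot510+13888\cdot30).
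$$

**Table I.** Results for $\varepsilon=0.05$. The values of $P_{\rm fa}$ and $P_{\rm con}$ are quoted from [1, Tab. II] at $E_{\rm b}/N_0=8$ dB. The last column holds at every admissible SNR.

| Code | $P_{\rm fa}$ ($L=0$) | $P_{\rm con}$ ($L=1$) | $P_{\rm ph}$ ($L=3$, aligned phases) |
|---|---|---|---|
| BCH$(31,16)$ | $6.7\times10^{-15}$ | $5.3\times10^{-15}$ | $>8.3\times10^{-5}$ |
| Polar-RM$(32,16)$ | $1.0\times10^{-14}$ | $9.8\times10^{-17}$ | $>1.6\times10^{-4}$ |

## VII. Conclusion and Outlook

Disjoint decision balls protect against synchronous equal-gain collisions only through a small power of the codebook size. For spherical codebooks, the worst-case exponent is asymptotic to $\kappa_L/\ln S$ at high SNR. A stronger guarantee needs more information about the code than its size, energy, and admissibility.

We have not closed the factor of two in (8), and we have no matching constant-envelope construction for even $L$. The exact exponent at finite SNR and the case of unequal gains also remain open.

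## Appendix A: Proof of Lemma 1

Normalize $\sigma=1$. By (1), we can fix $c_0\in(0,1/4]$ such that $6c_0N\le R^2/25$ for all $N$.

Suppose first that $t\ge c_0N$. By Gaussian concentration, $\|\mathbf w\|\le\sqrt N+\sqrt{2t}$ except with probability at most $e^{-t}$. Any output then satisfies $\|\hat{\mathbf x}-\mathbf p\|^2\le(R+\|\mathbf w\|)^2\le Ct$.

Now let $t<c_0N$ and put $u=\sqrt{t/N}\le1/2$. Consider a codeword $\mathbf p+\mathbf v$ with $\|\mathbf v\|^2\ge C\sqrt{Nt}$. The Chernoff bound, (1), and $\ln(1+2u)\ge2u-2u^2$ give

$$
\begin{aligned}
P(\|\mathbf w-\mathbf v\|\le R)&\le e^{uR^2}(1+2u)^{-N/2}e^{-u\|\mathbf v\|^2/(1+2u)}\\
&\le\exp\big(\sqrt{2t/\varepsilon}+t-Ct/2\big)\le e^{-3t}
\end{aligned}
$$

for large enough $C$. It remains to sum over these codewords without losing a factor $K$.

Write the probability above as $\Phi(x)$, where $\Phi$ is the standard normal distribution function. Then $x\le x_0\triangleq\Phi^{-1}(e^{-3t})$, and $x_0\ge-\sqrt{6t}\ge-R/5$.

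Gaussian isoperimetry [19] states that the $r$-neighborhood of a set of standard Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+r)$. Since $\Phi$ is log-concave,

$$
\frac{P(\|\mathbf w-\mathbf v\|\le R)}{P(\|\mathbf w-\mathbf v\|\le6R/5)}\le\frac{\Phi(x)}{\Phi(x+R/5)}\le\frac{\Phi(x_0)}{\Phi(x_0+R/5)}\le2e^{-3t}.
$$

If $k$ codewords lie within $6R/5$ of one point, summing their squared pairwise distances gives $4R^2k(k-1)\le2k^2(6R/5)^2$. Hence $k\le3$, and the probabilities of the enlarged balls sum to at most three. The probability in the lemma is thus at most $6e^{-3t}\le e^{-t}$. ∎

## Appendix B: Proof of Lemma 2

We use the I-MMSE relation [13] in the following form. If $X$ has finitely many values and $G$ is independent of $(X,U)$, then

$$
\frac d{ds}I(X;\sqrt sX+G\mid U)=\frac12\operatorname{mmse}(X\mid\sqrt sX+G,\,U),
$$

where $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$. In particular, $I_X$ is nondecreasing and concave, with $I_X(0)=0$ and $I_X\le H(X)$. Concavity gives $I_Z(b/\eta)\le\Psi$.

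For $u\in(0,1]$ and $v\in(0,\eta]$, let $O_j(u,v,s)$ consist of the following observations, with independent Gaussian noises:

- $X_j$ at SNR $us$;
- every other $X_i$ at SNR $s$;
- $Z$ at SNR $s/v$.

Define

$$
F(u,v,s)=\frac1m\sum_jI(X_0,\dots,X_L;O_j),\qquad
\xi(u,v,s)=\frac1{2m}\sum_j\operatorname{mmse}(X_j\mid O_j).
$$

*Step 1: Varying $s$.* Since $X_j=Z-\sum_{i\ne j}X_i$, the other observations yield a second look at $X_j$ with noise variance $(L+v)/s$. This noise is independent of the noise in the direct observation. Combining the two looks gives $X_j$ at SNR $\lambda_0s$. In the same way, $O_j$ gives each other $X_i$ at SNR $\lambda_1s$, where

$$
\lambda_0=u+\frac1{L+v},\qquad\lambda_1=1+\frac1{L-1+v+1/u}.
$$

Estimation from all of $O_j$ is at least as good as estimation from such a combination. In particular,

$$
g(u,v,s)\triangleq f'(\lambda_0s)-\xi(u,v,s)\ge0.
$$

Applying I-MMSE to the stacked vector $(\sqrt u\,X_j,(X_i)_{i\ne j},Z/\sqrt v)$ and averaging over $j$ gives

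$$
\partial_sF\le uf'(\lambda_0s)-ug+Lf'(\lambda_1s)+v^{-1}I_Z'(s/v).
$$

We have $\lambda_0,\lambda_1\le m/L$ and

$$
\frac u{\lambda_0}+\frac L{\lambda_1}=L+\frac v{L+v+1/u}\le L+v.
$$

Integration from zero to $s$ therefore yields

$$
F(u,v,s)+u\int_0^sg(u,v,r)\,dr\le Lf(ms/L)+v\bar H+I_Z(s/v).\tag{9}
$$

*Step 2: Using near-independence.* Let $Y_i$ be the observation of $X_i$. Keeping only $(Y_i)_{i\ne j}$ and using (4),

$$
I(X_0,\dots,X_L;O_j)\ge H\big((X_i)_{i\ne j}\big)-\sum_{i\ne j}H(X_i\mid Y_i)\ge\sum_{i\ne j}I_{X_i}(s)-t.
$$

Hence

$$
F(u,v,s)\ge Lf(s)-t.\tag{10}
$$

Combining (9) and (10) at $v=\eta$ and $s=b$ gives

$$
\int_0^bg(u,\eta,s)\,ds\le\frac{t+\Xi}u,\qquad\Xi\triangleq L\big(\bar H-f(b)\big)+\eta\bar H+\Psi.\tag{11}
$$

Thus the loss of the linear combinations in Step 1 is bounded over all scales together.

*Step 3: Varying $u$.* Put $\beta=1/(L+\eta)$. The conditional I-MMSE relation gives

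$$
\partial_uF(u,\eta,s)=s\,\xi(u,\eta,s)=sf'\big((u+\beta)s\big)-s\,g(u,\eta,s).
$$

Integrate over $u\in[\eta,1]$ and apply (10) at $u=\eta$:

$$
F(1,\eta,s)\ge Lf(s)-t+f\big((1+\beta)s\big)-f\big((\eta+\beta)s\big)-s\int_\eta^1g(u,\eta,s)\,du.\tag{12}
$$

For $s\le b$, replacing $v=\eta$ by $v=\eta\sqrt{s/b}$ improves the observation of $Z$ and so cannot decrease $F$. By (9),

$$
F(1,\eta,s)\le Lf(ms/L)+\eta\sqrt{s/b}\,\bar H+I_Z\big(\sqrt{sb}/\eta\big).\tag{13}
$$

Define

$$
J\triangleq\int_a^b\Big[Lf(s)-Lf(ms/L)+f\big((1+\beta)s\big)-f\big((\eta+\beta)s\big)\Big]\frac{ds}s.
$$

Combine (12) and (13), integrate against $ds/s$, and bound the term containing $g$ by (11). This gives

$$
J\le t\ln\frac ba+(t+\Xi)\ln\frac1\eta+2\eta\bar H+2\Psi.\tag{14}
$$

*Step 4: Telescoping.* For $\lambda\in[1/m,2]$,

$$
\int_a^b\big[f(\lambda s)-f(s)\big]\frac{ds}s=\int_b^{\lambda b}f(s)\frac{ds}s-\int_a^{\lambda a}f(s)\frac{ds}s.
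$$

By monotonicity of $f$, this differs from $\bar H\ln\lambda$ by at most $\omega|\ln\lambda|$, where $\omega\triangleq\bar H-f(b/m)+f(2a)$.

The factors $m/L$, $1+\beta$, and $\eta+\beta$ all lie in $[1/m,2]$. Also $(1+\beta)/(\eta+\beta)\ge m/(1+m\eta)$. Therefore

$$
J\ge\Big(\ln m-L\ln\frac mL-m\eta\Big)\bar H-C\omega=(\kappa_L-m\eta)\bar H-C\omega.
$$

Together with (14), this proves (5). ∎

## Appendix C: Proof of Theorem 1

Condition on the orthogonal transformations, if there are any. Each user's signal is then uniform on a $2R$-separated set of $K$ points with energy at most $SN\sigma^2$.

Put $h=\ln K$ and $t=1+\ln(1/P_{\rm acc})$. If $t>\kappa_Lh/\Lambda$, then (6) holds. We may therefore assume

$$
1\le t\le\kappa_Lh/\Lambda.\tag{15}
$$

*Conditioning on acceptance.* Let $X_1,\dots,X_L$ be the users' signals. Let $\mathcal E$ be the event that the decoder outputs a codeword $\hat{\mathbf x}$ and that, with $X_0=-\hat{\mathbf x}$ and $Z=\sum_{i=0}^LX_i$,

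$$
\|Z\|^2\le C\sigma^2\big(\sqrt{Nt}+t\big).\tag{16}
$$

By Lemma 1, $P(\mathcal E)\ge P_{\rm acc}-e^{-t}\ge e^{-t}$. All entropies below refer to the law conditioned on $\mathcal E$.

The conditioned law of $(X_1,\dots,X_L,\mathbf w)$ has relative entropy at most $t$ from the original product law. The chain rule gives

$$
H(X_1,\dots,X_L\mid\mathbf w)\ge Lh-t.
$$

Almost surely $\|Z+\mathbf w\|<R$. Given $\mathbf w$, any $L$ of the $m$ vectors thus determine the last one, because two candidates would be at distance less than $2R$. Hence, for every $j$,

$$
H\big((X_i)_{i\ne j}\big)\ge H(X_0,\dots,X_L\mid\mathbf w)\ge Lh-t.
$$

Since $H(X_i)\le h$, condition (4) holds and $h-t/L\le\bar H\le h$.

*Choosing the scales.* Apply Lemma 2 with

$$
\eta=\Lambda^{-1/5},\qquad a=\frac{\eta h}{SN\sigma^2},\qquad b=\frac{4mh}{R^2}.
$$

For large $S$, we have $\eta\le1/4$, and (1) gives $a\le b$ and $\ln(b/(a\eta))\le\Lambda+C\ln\Lambda$. We bound the three remaining error terms in (5).

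First, $I_X(s)\le s\,\mathbb E\|X\|^2/2$ gives $f(2a)\le\eta h$.

Second, nearest-neighbor estimation of $X_i$ at SNR $b/m$ fails with probability at most $Ke^{-bR^2/(2m)}=1/K$, whatever the law of $X_i$. Fano's inequality and (15) give

$$
\bar H-f(b/m)\le\ln2+h/K\le2\le C\eta h.
$$

Third, (1) gives $b\sigma^2\le Ch/N$. For $y\in(0,1]$, the Gaussian capacity bound and (16) yield

$$
\begin{aligned}
I_Z(yb/\eta)&\le\frac N2\ln\left[1+\frac{Cyh}\eta\left(\frac{t^{1/2}}{N^{3/2}}+\frac t{N^2}\right)\right]\\
&\le C(yh/\eta)^{2/3}t^{1/3}+C(yht/\eta)^{1/2}.
\end{aligned}
$$

The second line uses $\ln(1+p+q)\le\frac32p^{2/3}+2q^{1/2}$, and the dimension cancels. Integrating against $dy/y$ and using (15),

$$
\Psi\le Ch\big[\eta^{-2/3}\Lambda^{-1/3}+(\eta\Lambda)^{-1/2}\big]\le C\eta h.
$$

Inequality (5) now reads

$$
\kappa_L(h-t/L)\le t(\Lambda+C\ln\Lambda)+C\eta h\ln\Lambda.
$$

Using (15) once more, $t\Lambda\ge(\kappa_L-C\eta\ln\Lambda)h$. This is (6). ∎

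## Appendix D: Proof of Lemma 3

Put $\theta'=\theta/(m+4)$.

*A distribution for one coordinate.* Let $\Pi=\{z\in\mathbb R^m:\sum_iz_i=0\}$. Multiply the standard Gaussian density on $\Pi$ by a continuous, radially nonincreasing cutoff of compact support, and normalize. For a wide enough cutoff, the resulting density $\phi$ has differential entropy at least $\frac L2\ln(2\pi e)-\theta'$. Each coordinate has variance at most $L/m$. Let $B$ be the radius of the support.

Define $\mu(z)\propto\phi(z/\tau)$ on the lattice $\mathbb Z^m\cap\Pi$, which has covolume $\sqrt m$. All marginals of $\mu$ are equal and symmetric about zero. Call their entropy $H_1$.

An integer variable of variance $V$ has entropy at most $\frac12\ln[2\pi e(V+1/12)]$ [20]. Together with convergence of Riemann sums, this gives, for large $\tau$,

$$
H(\mu)>\frac L2\ln(2\pi e\tau^2)-\frac12\ln m-2\theta',\qquad
LH_1<\frac L2\ln\frac{2\pi e\tau^2L}m+\theta'.\tag{17}
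$$

In particular,

$$
LH_1-H(\mu)<\kappa_L/2+3\theta'.\tag{18}
$$

Since $L\ge2$, each event $\{z_i=0\}$ or $\{z_i=\pm z_j\}$ with $i\ne j$ lies in at most two proper subspaces of $\Pi$. Each therefore has probability below $1/2$ for large $\tau$. Perturb $\mu$ to rational probabilities, keeping its support, its invariance under permutations and negation, and all these strict inequalities.

*Type classes.* Let $d$ be a large even multiple of the denominators of $\mu$. Let $\mathcal T\subset\mathbb Z^d$ be the type class of the marginal, and let $\mathcal J\subset\mathcal T^m$ be the joint type class of $\mu$. By [20],

$$
|\mathcal T|\le e^{dH_1},\qquad|\mathcal J|\ge e^{dH(\mu)-o(d)}.
$$

The set $\mathcal T$ is symmetric and lies on a sphere. Every tuple in $\mathcal J$ sums to zero.

*Enforcing the distance.* For any $\lambda>0$, the number of integer vectors with squared norm below $\delta d$ is at most

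$$
e^{\lambda\delta d}\Big(\sum_{k\in\mathbb Z}e^{-\lambda k^2}\Big)^d.
$$

Take $\lambda=\delta^{-1/2}$ and fix $\delta\le1/2$ so small that this is at most $U\triangleq e^{\theta'd}$. The choice of $\delta$ does not depend on $\tau$.

Call two antipodal pairs in $\mathcal T$ *close* if they have representatives at distance less than $\sqrt{\delta d}$. Each pair is close to at most $U$ others. By the bounds on $\mu(z_i=\pm z_j)$, the entries of any tuple in $\mathcal J$ belong to $m$ distinct pairs, no two of them close. By the bound on $\mu(z_i=0)$, the two points of a pair are themselves at distance at least $\sqrt{\delta d}$.

Select each pair independently with probability $p=1/(2mU)$. Let $A$ be the union of the selected pairs that are close to no other selected pair. Then $A=-A$ and item 1 holds.

A tuple in $\mathcal J$ lies in $A^m$ with probability at least $p^m(1-mUp)=p^m/2$. For large $d$, some outcome therefore retains at least

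$$
e^{d[H(\mu)-(m+1)\theta']}\tag{19}
$$

tuples. Since $|A|\le e^{dH_1}$, (18) gives item 3.

Finally, $L$ entries determine a zero-sum tuple, so $|A|^L$ is at least (19). By (17) and $\frac L2\ln(2\pi e)-\frac12\ln m>1>(m+3)\theta'$, this gives item 2. ∎

## Appendix E: Proof of Theorem 3

We place two copies of the set $A$ from Lemma 3 on opposite short arcs of the PSK circle. Let $n=d$, and let $\zeta\in(0,1)$ be a constant chosen below. For large $\tau$, pick an even $M$ such that

$$
\varphi\triangleq2\pi/M\in\big[\zeta/(2\tau^2),\ \zeta/\tau^2\big].
$$

Then $\varphi B\tau\le1/2$ for large $\tau$. For $\mathbf a\in A$, define

$$
\psi_\pm(\mathbf a)=\sqrt{E_{\rm s}}\,\big(\pm\cos\varphi a_k+\mathrm i\sin\varphi a_k\big)_{k=1}^n,\qquad
\sqrt{E_{\rm s}}=\frac{4R}{\varphi\sqrt{\delta n}}\le\frac{C_\theta\sigma}\varphi.
$$

Because $M$ is even, these are $M$-PSK words. Two distinct words of the same sign are at distance at least $\sqrt{E_{\rm s}}\,\varphi\sqrt{\delta n}/2=2R$. Words of opposite signs are at distance at least $\sqrt{nE_{\rm s}}\ge2R$. They therefore form an admissible codebook of size $K=2|A|$.

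Take a tuple from item 3 of Lemma 3. Let user $i$ send $\psi_+(\mathbf a_i)$ if $i\le(L+1)/2$, and $\psi_-(\mathbf a_i)$ otherwise.

Each symbol differs from its linear approximation $\sqrt{E_{\rm s}}(\pm1+\mathrm i\varphi a_k)$ by at most $\sqrt{E_{\rm s}}(\varphi B\tau)^2/2$. The approximations of the $L$ transmitted words sum exactly to the approximation of the unsent word $\psi_+(-\mathbf a_0)$. So the true sum differs from that word by a vector $\mathbf v$ with

$$
\|\mathbf v\|^2\le nE_{\rm s}m^2(\varphi B\tau)^4\le C_\theta\zeta^2\sigma^2n,
$$

where $C_\theta$ does not depend on $\zeta$. Fix $\zeta$ so that the right side is at most $2\theta\sigma^2n$.

By (2), the unsent word is output with probability at least $(1-\varepsilon)e^{-\theta n}$. By item 3, the transmitted lists just described have total probability at least $2^{-L}e^{-(\kappa_L/2+\theta)n}$. This proves the bound on $P_{\rm ph}$.

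The SNR is $E_{\rm s}/(2\sigma^2)\le C_\theta\tau^4$. Choosing $\tau=(S/C_\theta)^{1/4}$ and using $K\ge\tau^n$ proves the rate bound. ∎
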